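# THE DEPENDENCE OF THE OPTIMAL DIVIDEND BARRIER ON THE TERMINAL VALUE FOR SPECTRALLY NEGATIVE LÉVY PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solution of de Finetti's dividends problem responds to the terminal value $S$ paid at ruin. The risk process is a spectrally negative Lévy process whose Lévy measure has no atoms. If the tail of the Lévy measure is log-convex, we show that raising $S$ by one unit lowers the optimal barrier by at most the expected present value of that unit. Equivalently, the value $V(S)$ of the company at its optimal barrier increases with $S$. Within this class, equality holds at all positive barriers only for Brownian motion with drift and for exponential claims. If the Lévy measure has a log-convex density, then $V$ is convex. Each of the two conditions is necessary if its conclusion is to hold for arbitrarily large drifts. The main tool is a theorem on scale functions: for every $n\ge2$, exponential convexity of order $n$ of the tail implies exponential convexity of order $n+1$ of $Z^{(q)}$.

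*Keywords:* Lévy process; dividend problem; terminal value; scale function; log-convexity; Hankel determinant

*2020 Mathematics Subject Classification:* Primary 60G51; Secondary 93E20; 91G05

## 1. Introduction

This paper concerns the optimal dividends problem with a terminal value studied by Loeffen [14]. A larger terminal value makes ruin less harmful and so lowers the optimal barrier. We ask by how much. For instance, if the terminal value is a ring-fenced reserve which is returned to the shareholders at ruin, can a larger reserve make the company hold less capital in total?

Let $X$ be a spectrally negative Lévy process, with paths that are not monotone and with Laplace exponent
$$\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2-\int_{(0,\infty)}\big(1-e^{-\theta x}-\theta x1_{\{x<1\}}\big)\nu(dx).$$
We call $\gamma$ the drift and write $\bar\nu(x)=\nu(x,\infty)$. *We assume throughout that $\nu$ has no atoms.* We call $X$ a Cramér–Lundberg process if $\sigma=0$ and $\lambda:=\bar\nu(0)<\infty$, and then $c$ denotes its premium rate. The words increasing and decreasing are meant in the weak sense, and the zero function counts as log-convex.

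Fix a discount rate $q>0$ and a terminal value $S\in\mathbb R$. The company chooses a cumulative dividend process $L$ so as to maximize
$$E_x\Big[\int_0^{\tau}e^{-qt}\,dL_t+Se^{-q\tau}\Big],$$
where $\tau$ is the first time that $X-L$ is negative. The barrier strategy at level $a$ pays out all surplus in excess of $a$. We denote its ruin time by $\tau^a$.

Let $\Phi>0$ solve $\psi(\Phi)=q$. The scale function $W=W^{(q)}$ is the continuous function on $[0,\infty)$ with Laplace transform $1/(\psi(\theta)-q)$, $\theta>\Phi$, and $Z(x)=Z^{(q)}(x)=1+q\int_0^xW(y)\,dy$. Put
$$r=\frac{W}{W'},\qquad \ell=Z-qWr,\qquad \zeta_S=\frac{1-qSW}{W'},$$
with the values at $0$ defined as limits. By [14, Proposition 2], which builds on [1] and [2], we have $\ell(a)=E_a[e^{-q\tau^a}]$, and the barrier strategy at $a$ has value $SZ(x)+\zeta_S(a)W(x)$ for $x\le a$. The best barrier $a^*(S)$ is the largest maximizer of $\zeta_S$. A company which starts at this barrier and follows it is worth
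$$V(S)=S\,\ell(a^*(S))+r(a^*(S)).$$
Finally, let $R=\sup\{\theta\ge0:E[e^{-\theta X_1}]\le e^q\}$, with the convention $1/0=\infty$. Our main results are the following.

**Theorem 1.** *Suppose that $\bar\nu$ is log-convex. Then each $\zeta_S$ has a unique maximizer, and the following statements hold.*

(i) *For $S_1<S_2$,*
$$0\le a^*(S_1)-a^*(S_2)\le\int_{S_1}^{S_2}\ell(a^*(s))\,ds\le S_2-S_1. \tag{1}$$
*The two sides of the middle inequality differ by $V(S_2)-V(S_1)$. In particular, $V(S)$ and $S+a^*(S)$ are increasing in $S$.*

(ii) *$V(S)\downarrow 1/\Phi-1/R$ as $S\downarrow-\infty$.*

(iii) *$V$ is constant on $\{S:a^*(S)>0\}$ if and only if $X$ is a Brownian motion with drift or a Cramér–Lundberg process with exponential claims.*

(iv) *If $\nu$ has a log-convex density, then $V$ is convex on $\mathbb R$.*

**Theorem 2.** *Keep $\sigma$ and $\nu$ fixed and let the drift $\gamma$ vary.*

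(i) *If, for some $q>0$, $V$ is increasing for arbitrarily large $\gamma$, then $\bar\nu$ is log-convex.*

(ii) *If, for some $q>0$, $V$ is convex for arbitrarily large $\gamma$, then $\nu$ has a log-convex density.*

(iii) *If, for every $q>0$, $S+a^*(S)$ is increasing for arbitrarily large $\gamma$, then $\bar\nu$ is log-convex.*

Thus the answer to the question about total capital is no, for all drifts and discount rates, exactly when the tail is log-convex. We do not claim that the conditions are necessary for a single drift. In the classical problem, where $S=0$, Theorem 1 shows that a log-convex tail implies $V(0)\ge1/\Phi-1/R$.

The two hypotheses have a history as sufficient conditions for the optimality of a barrier. For $S=0$, Loeffen [13] proved optimality for completely monotone densities, and Kyprianou *et al.* [12] did so for log-convex densities. For general $S$, either the barrier strategy at $a^*(S)$ or immediate liquidation is optimal. This was shown in [14] for completely monotone densities and by Loeffen and Renaud [16] for log-convex tails. See [3] for general penalties, and Miao [17] for a characterization of claim distributions through barrier optimality in renewal models. Theorems 1 and 2 give the conditions of [16] and [12] an exact meaning: they are, respectively, the monotonicity and the convexity of one function.

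Less is known about the dependence on $S$. The closest work is that of Hernández *et al.* [9]. For completely monotone densities and $S\le0$, they compute the inverse of $a^*$ and its derivative, and deduce strict monotonicity where $a^*>0$. For Brownian motion, the constancy of $V$ is the familiar identity $V=E[X_1]/q$; see Gerber and Shiu [8] for $S=0$. Barriers under a penalty are computed in particular models in [7] and [19]. To our knowledge, (1) and the convexity of $V$ are new even for completely monotone densities.

The proofs in [14] and [16] rest on the log-convexity of $W'$, which is a statement about a $2\times2$ Hankel determinant. This accounts for the first inequality in (1). The middle inequality and the convexity of $V$ require the signs of two $3\times3$ determinants. In Section 2 we obtain these signs, and those of all higher orders, under sharp conditions. The argument is a higher-order, continuous relative of the induction by which de Bruijn and Erdős [6] showed that log-convexity passes to renewal sequences. A different consequence of log-convex tails, for convolutions with $W$, appears in [15]. Theorems 1 and 2 are proved in Sections 3 and 4, and two limit arguments are given in Appendix A.

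## 2. Scale functions

We use the following standard facts; see [11] and [14, Section 2]. The function $W$ is log-concave, and continuously differentiable on $(0,\infty)$ with $W'>0$. The function $r$ increases to $1/\Phi$, and $\ell$ is strictly positive and decreases to $0$. For a Cramér–Lundberg process,
$$W(0)=1/c,\qquad r(0)=c/(\lambda+q),\qquad \ell(0)=\lambda/(\lambda+q).$$
In all other cases $r(0)=0$ and $\ell(0)=1$.

Let $\mathcal E_n$ be the class of continuous functions $f$ on $(0,\infty)$ such that $(f(x_i+x_l))_{i,l=1}^n$ is positive semidefinite for all $x_1,\dots,x_n>0$. These are the exponentially convex functions of order $n$. The class $\mathcal E_2$ consists of the log-convex functions. By the Bernstein–Widder theorem [20, Chapter VI], a tail $\bar\nu$ lies in every $\mathcal E_n$ if and only if it is completely monotone. So these classes interpolate between the hypotheses of [16] and [14].

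**Theorem 3.** *Let $n\ge2$ and $q>0$.*

(i) *If $\bar\nu\in\mathcal E_n$, then $Z\in\mathcal E_{n+1}$ and $W'\in\mathcal E_n$.*

(ii) *If $\nu$ has a density in $\mathcal E_n$, then every matrix $(W(x_i+x_l))_{i,l=1}^{n+1}$ with $x_i>0$ has exactly one positive eigenvalue.*

(iii) *Conversely, if the conclusion of* (i) *or* (ii) *holds for arbitrarily large $\gamma$, with $\sigma$, $\nu$ and $q$ fixed, then so does its hypothesis.*

We write $D$ for differentiation and $*$ for convolution on $[0,\infty)$. For smooth $f$, set
$$H_0[f]=1,\qquad H_j[f]=\det\big(f^{(i+l)}\big)_{i,l=0}^{j-1},\qquad e_j[f]=\frac{H_{j+1}[f]}{H_j[f]}.$$
Thus $H_j[f]$ is the Wronskian of $f,\dots,f^{(j-1)}$. Fix smooth probability densities $\eta_k$ supported in $(1/k,2/k)$, and put $f^{[k]}(x)=\int f(x+y)\eta_k(y)\,dy$.

The first lemma is classical in nature; see [4] and [5] for related statements.

**Lemma 1.** (i) *If $f$ is smooth and $H_1[f],\dots,H_n[f]$ have no zeros on $(0,\infty)$, then $\det(f(x_i+x_l))_{i,l=1}^j$ has the sign of $H_j[f]$, for $j\le n$ and distinct $x_i>0$.*

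(ii) *Let $n\ge2$. A distribution $f$ on $(0,\infty)$ belongs to $\mathcal E_n$ if and only if $Q(D)^2f\ge0$ for every real polynomial $Q$ of degree less than $n$.*

*Proof.* We use Pólya's theorem ([18]; see also [10, Chapter XI]). It states that if the Wronskians of $u_1,\dots,u_i$, $i\le j$, have no zeros on an interval, then $\det(u_l(x_i))$ has the sign of the last Wronskian whenever $x_1<\dots<x_j$. Hence $\det(f^{(l-1)}(x_i+y))$ has the sign of $H_j[f]$. This determinant is the Wronskian of the functions $y\mapsto f(x_i+y)$, so a second application gives (i).

If $f\in\mathcal E_n$, then $f^{[k]}\in\mathcal E_n$. Approximating $Q(D)$ by finite differences shows that $Q(D)^2f^{[k]}(x)$ is a limit of sums $\sum_{i,l=0}^{n-1}b_ib_lf^{[k]}(x+(i+l)\varepsilon)\ge0$. Now let $k\to\infty$.

Conversely, the condition gives $f''\ge0$, so $f$ is continuous. The matrix of derivatives of orders $i+l$, $0\le i,l<n$, of $f^{[k]}(x)+k^{-1}\sum_{j=1}^ne^{-jx}$ is positive definite. By (i) this function lies in $\mathcal E_n$, and so does its limit $f$. ∎

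If $H_j[f](x)\ne0$, there is a unique monic polynomial $P$ of degree $j$ such that $\phi=P(D)f$ satisfies $\phi^{(i)}(x)=0$ for $0\le i<j$. We call it the *$j$th polynomial of $f$ at $x$*. By Cramer's rule, $\phi^{(j)}(x)=e_j[f](x)$.

**Lemma 2.** *Let $f\in C^\infty[0,\infty)$, $x>0$ and $j\ge1$. Suppose that $H_1[f],\dots,H_j[f]$ have no zeros on $[0,x]$, and that $e_j[f]$ has constant sign $\epsilon\in\{-1,1\}$ on $[0,x)$. Then, on $[0,x)$, the function $\phi$ just defined has sign $(-1)^j\epsilon$, and $\phi'-(f'/f)\phi$ has the opposite sign.*

*Proof.* Write $e_i=e_i[f]$. Let $\Lambda_iu$ be the Wronskian of $f,\dots,f^{(i-1)},u$ divided by $H_i[f]$. Then $\Lambda_0\phi=\phi$, $\Lambda_1\phi=\phi'-(f'/f)\phi$ and $\Lambda_j\phi=e_j$. For $i<j$,
$$\Lambda_{i+1}u=e_i\,(\Lambda_iu/e_i)',$$
because both sides are monic operators of order $i+1$ which annihilate $f,\dots,f^{(i)}$. Since $\Lambda_i\phi(x)=0$ for $i<j$, we obtain
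$$\Lambda_i\phi(y)=-e_i(y)\int_y^x\frac{\Lambda_{i+1}\phi(z)}{e_i(z)}\,dz.$$
So the sign changes at each step from $\Lambda_j\phi$ down to $\Lambda_0\phi$. ∎

**Lemma 3.** *Let $f,F\in C^\infty[0,\infty)$, and let $P$ and $Q$ be monic of degrees $j\ge1$ and $j-1$. Suppose that the derivatives of orders $0,\dots,j-2$ of $g=Q(D)f$ and of $G=P(D)F$ vanish at $x$. Then*
$$P(D)Q(D)(f*F)(x)=F(0)g^{(j-1)}(x)+(g*G)(x).$$

*Proof.* Iterating $D(f*F)=f*F'+F(0)f$ gives $P(D)(f*F)=f*G+A(D)f$. Here $\deg A\le j-1$, and the coefficient of order $j-1$ of $A$ is $F(0)$. In the same way, $Q(D)(f*G)=g*G+B(D)G$ with $\deg B\le j-2$. So the left-hand side is the value of $g*G+B(D)G+A(D)g$ at $x$. ∎

The next proposition is the key step.

**Proposition 1.** *Let $X$ be a Cramér–Lundberg process with $\bar\nu\in C^\infty[0,\infty)$, let $\pi=-\bar\nu'$, and let $n\ge1$. Then $W\in C^\infty[0,\infty)$ and the following statements hold, all inequalities being on $[0,\infty)$.*

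(i) *If $H_j[\bar\nu]>0$ for $1\le j\le n$, then $H_j[Z]>0$ for $1\le j\le n+1$.*

(ii) *If $H_j[\pi]>0$ for $1\le j\le n$, then $(-1)^{j-1}H_j[W]>0$ for $1\le j\le n+1$.*

*Proof.* We have $\psi(\theta)/\theta=c-\int_0^\infty e^{-\theta x}\bar\nu(x)\,dx$. Laplace inversion gives the first of the equations
$$cZ'=qZ+\bar\nu*Z',\qquad cW'=(q+\lambda)W-\pi*W, \tag{2}$$
and differentiation gives the second. Smoothness follows by iteration.

(i) We show by induction that $e_j[Z]>0$ for $j\le n$, starting from $e_0[Z]=Z$. Let $j\ge1$ and $x\ge0$. Let $P$ be the $j$th polynomial of $Z$ at $x$, and let $Q$ be the $(j-1)$th polynomial of $\bar\nu$ at $x$. Put $\phi=P(D)Z$ and $g=Q(D)\bar\nu$.

Apply $P(D)Q(D)$ to the first equation in (2), and use Lemma 3 with $F=Z'$. The term $qQ(D)\phi(x)$ vanishes. After integrating $g*\phi'$ by parts, we obtain
$$c\,e_j[Z](x)=\frac qc\,e_{j-1}[\bar\nu](x)-g(x)\phi(0)+\int_0^xg'(x-y)\phi(y)\,dy. \tag{3}$$
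If $x=0$, then $\phi(0)=0$, so $e_j[Z](0)>0$.

Suppose that $e_j[Z]$ has a first zero $x>0$. By Lemma 2, $(-1)^j\phi>0$ on $[0,x)$. We also have
$$(-1)^{j-1}g\ge0\quad\text{and}\quad(-1)^jg'\ge0\quad\text{on }[0,x].$$
For $j=1$ this is clear, since $g=\bar\nu$. For $j\ge2$, Lemma 2 shows that on $[0,x)$ the function $g$ has sign $(-1)^{j-1}$ and $g'+\pi g/\bar\nu$ has sign $(-1)^j$. As $\pi\ge0$, the claim follows. Hence the last two terms in (3) are nonnegative, while the first is strictly positive. This contradicts $e_j[Z](x)=0$.

(ii) We show by induction that $e_j[W]<0$ for $1\le j\le n$. Now let $P$ be the $j$th polynomial of $W$ and $Q$ the $(j-1)$th polynomial of $\pi$, both at $x$. Put $\phi=P(D)W$ and $g=Q(D)\pi$. The second equation in (2) and Lemma 3 give
$$-c\,e_j[W](x)=\frac1c\,e_{j-1}[\pi](x)+\int_0^xg(x-y)\phi(y)\,dy. \tag{4}$$
Thus $e_j[W](0)<0$. If $x>0$ were the first zero of $e_j[W]$, then both $g$ and $\phi$ would have sign $(-1)^{j-1}$ on $[0,x)$. This follows from Lemma 2, except that for $j=1$ we simply have $g=\pi$. The right-hand side of (4) would then be strictly positive, a contradiction. ∎

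The next two lemmas are proved in Appendix A.

**Lemma 4.** *Let $n\ge2$ and $\bar\nu\in\mathcal E_n$. There are Cramér–Lundberg processes $X_k$, with tails $\bar\nu_k\in C^\infty[0,\infty)$ and strictly positive densities $\pi_k$, which satisfy the hypothesis of Proposition 1*(i) *and for which:*

(a) *$W_k\to W$, $W_k'\to W'$ and $Z_k\to Z$ pointwise on $(0,\infty)$;*

(b) *$r_k\to r$ and $\ell_k\to\ell$ locally uniformly on $[0,\infty)$.*

*If $\nu$ has a density in $\mathcal E_n$, then $\bar\nu\in\mathcal E_n$, and the $X_k$ also satisfy the hypothesis of Proposition 1*(ii).

**Lemma 5.** *Fix $\sigma$, $\nu$ and $q$, and put $N=q+\bar\nu$. As $\gamma\to\infty$, we have $\gamma W(x)\to1$ and $\gamma(Z(x)-1)\to qx$ for $x>0$. Moreover, $\gamma^2W'(x)\,dx\to N(x)\,dx$ vaguely on $(0,\infty)$.*

*Proof of Theorem 3.* (i) Proposition 1(i) and Lemma 1(i) give $Z_k\in\mathcal E_{n+1}$, so $Z\in\mathcal E_{n+1}$. Applying Lemma 1(ii) to the polynomials $\theta Q(\theta)$ gives $qW'=Z''\in\mathcal E_n$.

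(ii) For distinct $x_i$, Proposition 1(ii) and Lemma 1(i) show that the leading principal minors of $(W_k(x_i+x_l))$ have signs $+,-,+,\dots$. By Jacobi's rule, this matrix has exactly one positive eigenvalue. A limit of such matrices has at most one, and in our case it has one because its trace is positive.

(iii) Let $\deg Q<n$. If $Z\in\mathcal E_{n+1}$, then $Q(D)^2(D-q/\gamma)^2Z\ge0$. By Lemma 5,
$$\gamma^2(D-q/\gamma)^2Z=q\gamma^2W'-2q^2\gamma W+q^2Z\longrightarrow q\bar\nu$$
as distributions. Hence $\bar\nu\in\mathcal E_n$ by Lemma 1(ii).

Now suppose that the conclusion of (ii) holds for arbitrarily large $\gamma$. With $I(x)=\int_1^xN(y)\,dy$, Lemma 5 gives
$$\gamma W(x)=\gamma W(1)+\gamma^{-1}\big(I(x)+o(1)\big).$$
Suppose that $b\in\mathbb R^{n+1}$ satisfies $\sum b_i=0$ and $\sum b_ib_lI(x_i+x_l)>0$. Restrict the quadratic form $(\gamma W(x_i+x_l))$ to the span of $(1,0,\dots,0)$ and $b$. Its diagonal entries are $1+o(1)$ and a positive multiple of $(1+o(1))/\gamma$, and its off-diagonal entry is $O(1/\gamma)$. So it is positive definite for large $\gamma$, which is impossible.

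Hence all such sums are nonpositive. Smoothing $I$ and approximating $DQ(D)$ by finite differences, as in Lemma 1, gives $Q(D)^2I''\le0$. Since $I''=-\nu$, Lemma 1(ii) completes the proof. ∎

The case $n=2$ gives a quantitative form of the log-convexity of $W'$ proved in [14, Corollary 1] and [16, Theorem 1.2].

**Corollary 1.** *If $\bar\nu$ is log-convex, then, on any open interval where $W$ is $C^3$,*
$$\ell\,W'\big(W'W'''-W''^2\big)\ge q\big(W'^2-WW''\big)^2.$$

*Proof.* By Theorem 3 and Lemma 1(ii), $H_3[Z]\ge0$ there. Now use $H_2[Z]=\ell Z''$ and the Desnanot–Jacobi identity
$$H_2[Z]H_2[Z'']-H_2[Z']^2=Z''H_3[Z]. \tag{5}$$
∎

## 3. Proof of Theorem 1

By [14, Proposition 3] and its proof, $\zeta_S$ is continuous on $[0,\infty)$ and its maximizers form a nonempty compact set.

Write $m_j=Z^{(j)}$ and $\Delta=m_2^2-m_1m_3=-q^2H_2[W]$. Wherever $W'$ is differentiable, we have $\Delta\ge0$, $r'=\Delta/m_2^2$, $\ell'=-m_1r'$ and
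$$\zeta_S'=-\frac{q\,(m_3+S\Delta)}{m_2^2}. \tag{6}$$
Where in addition $\Delta>0$, define $h=-m_3/\Delta$. Then
$$h=\frac1{Z'}+\frac1{\ell'},\qquad h\ell+r=\frac Z{Z'}+\frac\ell{\ell'}. \tag{7}$$
If $Z$ is smooth, differentiation gives $h'=-m_2H_2[Z'']/\Delta^2$, as in [9]. Since $h\ell'+r'=1$, identity (5) then yields
$$(h\ell+r)'=1+\ell h'=-\frac{m_2H_3[Z]}{\Delta^2}. \tag{8}$$

The following lemma does not assume that $\bar\nu$ is log-convex.

**Lemma 6.** (i) *If $S<S'$, every maximizer of $\zeta_{S'}$ is at most every maximizer of $\zeta_S$. A maximizer $a>0$ of $\zeta_S$ satisfies $qSW(a)<1$. Moreover, $a^*(S)\to0$ as $S\to\infty$, and $a^*(S)\to\infty$ as $S\to-\infty$.*

(ii) *If $V$ is increasing or continuous, then $a^*$ is continuous.*

(iii) *If $a^*$ is continuous, then $W'$ is log-convex. At each $a>0$ where $W'$ is differentiable, we have $\Delta(a)>0$, and $h(a)$ is the unique $S$ with $a^*(S)=a$. In particular, $V(h(a))=(h\ell+r)(a)$.*

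*Proof.* (i) Note that $\zeta_S=1/W'-qSr=r\,(1/W-qS)$. Let $a$ and $a'$ maximize $\zeta_S$ and $\zeta_{S'}$. Adding the two optimality inequalities gives $r(a')\le r(a)$. If $a'>a$, then $r$ is constant on $[a,a']$, so $\zeta_{S'}$ is strictly decreasing there. This is a contradiction.

Next, $\zeta_S$ is strictly positive where $qSW<1$ and strictly decreasing where $qSW\ge1$. This gives the second claim and the limit as $S\to\infty$.

Finally, $r$ is not eventually constant, since $\ell$ would then be eventually constant too. Given $b$, choose $b'$ with $r(b')>r(b)$. For $S$ sufficiently negative, $\zeta_S(b')>\max_{[0,b]}\zeta_S$, and so $a^*(S)>b$.

(ii) The one-sided limits $a_\pm=a^*(S\pm)$ both maximize $\zeta_S$. The function $F=SZ+(\max\zeta_S)W$ satisfies $F'\ge1$ and $V(S\pm)=F(a_\pm)$. Hence $V(S-)-V(S+)\ge a_--a_+\ge0$, and (ii) follows.

(iii) By (i), each $a>0$ equals $a^*(S)$ for some $S$, and $\zeta_S(a)>0$. Thus
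$$W'(x)\ge\frac{1-qSW(x)}{\zeta_S(a)}\qquad(x>0),$$
with equality at $x=a$. So $\varphi=W'\circ W^{-1}$ has a supporting line at every point and is convex. The right derivative of $\log W'$ is $\varphi'_+\circ W$, which is increasing.

If $W'$ is differentiable at $a$, then (6) gives $m_3+S\Delta=0$ at $a$. If $\Delta(a)=0$, then $m_3(a)=0$, whence $\Delta(a)=m_2(a)^2>0$, which is absurd. So $\Delta(a)>0$ and $S=h(a)$. ∎

*Proof of Theorem 1.* We first prove uniqueness, (i) and (iv) for the processes $X_k$ of Lemma 4 with $n=2$, omitting the index $k$.

Proposition 1 gives $H_3[Z]>0$. Its part (ii) with $n=1$ gives $\Delta>0$. By (8), $\ell h'<-1$. By (6), $\zeta_S'$ has the sign of $h-S$, and $h(\infty)=-\infty$ because $\zeta_S$ has a maximizer. Hence $a^*=h^{-1}$ on $(-\infty,h(0)]$ and $a^*=0$ on $[h(0),\infty)$. Moreover, $\zeta_S$ increases up to $a^*(S)$ and decreases afterwards.

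For $S<h(0)$, (8) gives
$$V'(S)=\ell(a^*(S))+\frac{da^*}{dS}=\beta(a^*(S)),\qquad\text{where }\ \beta=\ell+\frac1{h'}=\frac{H_3[Z]}{H_2[Z'']}>0.$$
For $S>h(0)$ we have $V'(S)=\ell(0)>\beta(0)$. Therefore $V$ is increasing and
$$V(S_2)-V(S_1)=a^*(S_2)-a^*(S_1)+\int_{S_1}^{S_2}\ell(a^*(s))\,ds, \tag{9}$$
which proves (1).

To find $\beta'$, let $\mathbf M=(m_{i+l})_{i,l=0}^2$ and let $w=(1,w_1,w_2)^\top$ solve $\mathbf Mw=(\beta,0,0)^\top$. Then $\beta=w^\top\mathbf Mw$, and $\beta'=w^\top\mathbf M'w$ because the first entry of $w$ is constant. The first two entries of $\mathbf M'w$ are the last two entries of $\mathbf Mw$, so they vanish. By Cramer's rule, $w_2=H_2[Z']/H_2[Z'']$, and the last entry of $\mathbf M'w$ is $w_2H_3[Z']/H_2[Z']$. Hence
$$\beta'=\frac{q^5H_2[W]\,H_3[W]}{H_2[Z'']^2}.$$
Under the hypothesis of (iv), Proposition 1(ii) gives $H_2[W]<0<H_3[W]$. So $\beta$ is decreasing, $V'$ is increasing, and $V$ is convex.

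We now let $k\to\infty$. Fix $S$, and suppose that $a_k^*(S)\to a\in[0,\infty]$ along a subsequence. By Lemma 4(a), $\zeta_S$ increases on $(0,a)$ and decreases on $(a,\infty)$. Since its maximizers form a nonempty compact set, $a$ is finite and is one of them.

The functions $a_k^*$ are 1-Lipschitz. So a subsequence converges locally uniformly to a continuous function $\tilde a$, and $\tilde a(S)$ maximizes $\zeta_S$ for every $S$. By Lemma 6(i), every maximizer of $\zeta_S$ lies between $\tilde a(S+\varepsilon)$ and $\tilde a(S-\varepsilon)$ for all $\varepsilon>0$. Hence the maximizer is unique and $\tilde a=a^*$. By Lemma 4(b), $V_k\to V$ along the subsequence, and (9), monotonicity and convexity pass to the limit. This proves (i) and (iv).

We turn to (ii). Lemma 6(iii) applies, and $h(a)\to-\infty$ as $a\to\infty$ through points of differentiability of $W'$. Since $V$ is monotone and $Z/Z'\to1/\Phi$, (7) shows that $\ell'/\ell\to-\rho$ along these points for some $\rho\in[0,\infty]$, and that
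$$V(-\infty)=1/\Phi-1/\rho.$$
As $\ell$ is locally Lipschitz, $a^{-1}\log\ell(a)\to-\rho$. It remains to show that $\rho=R$.

Start $X$ at $0$, let $Y_t=\sup_{s\le t}X_s-X_t$, and let $T$ be an independent exponential time with rate $q$. Then $\ell(a)=P(\sup_{t\le T}Y_t>a)\ge P(X_T<-a)$. For $0\le\theta<\rho$ it follows that $E[e^{-\theta X_T}]<\infty$, that is, $E[e^{-\theta X_1}]<e^q$. So $\rho\le R$.

If instead $\theta\ge0$ and $E[e^{-\theta X_1}]\le e^q$, then $e^{-qt-\theta X_t}$ is a supermartingale. The strong Markov property, duality and optional stopping give
$$\ell(a)\,P(X_T\le0)\le P(Y_T\ge a)=P\Big(\inf_{t\le T}X_t\le-a\Big)\le e^{-\theta a}.$$
Since $P(X_T\le0)>0$, we obtain $\rho\ge R$.

Finally, we prove (iii). In the two cases named, $Z$ is a linear combination of two exponentials, so $H_3[Z]=0$. Then $V$ is constant on $\{a^*>0\}$ by (8) and Lemma 6(iii).

Conversely, suppose that $V=C$ on this set. For $a>0$, the terminal value with optimal barrier $a$ must be $S(a)=(C-r(a))/\ell(a)$. By (6) and Lemma 6(i),
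$$Z'''=\frac{S(\cdot)\,Z''^2}{S(\cdot)\,Z'-1}\quad\text{almost everywhere},\qquad S(\cdot)\,Z'<1\quad\text{everywhere}.$$
The right-hand side of the equation is a smooth function of $(Z,Z',Z'')$, and $Z''$ is locally Lipschitz. Hence $Z$ is smooth on $(0,\infty)$, and (8) gives $H_3[Z]=0$.

So the Wronskian of $Z,Z',Z''$ vanishes identically, while that of $Z,Z'$ equals $\ell Z''>0$. Therefore $Z$, and with it $W$, solves a second-order linear equation with constant coefficients. Taking Laplace transforms shows that $\psi-q$ is a quadratic polynomial divided by a polynomial of degree at most one. Consequently
$$\psi''(\theta)=\sigma^2+\int_0^\infty x^2e^{-\theta x}\nu(dx)$$
is either constant or a multiple of $(\theta+\mu)^{-3}$ for some $\mu$. In the first case $\nu=0$. In the second, $\sigma=0$ and $\nu(dx)$ is a multiple of $e^{-\mu x}dx$. ∎

## 4. Proof of Theorem 2

We may assume that $\nu\ne0$. Limits are taken along a sequence $\gamma\to\infty$ for which the relevant hypothesis holds.

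In each of the three cases $a^*$ is continuous, by Lemma 6(ii) or, in case (iii), because it is 1-Lipschitz. So $W'$ is log-convex, and in particular convex. Vague convergence of nonnegative convex functions implies locally uniform convergence. Thus Lemma 5 gives $\gamma^2W'\to N$ locally uniformly, and $N=q+\bar\nu$ is log-convex. In case (iii) this holds for all $q>0$, and letting $q\downarrow0$ proves (iii).

For (i) and (ii), let $\pi$ be the right derivative of $-\bar\nu$, and let $b=\sup\{x:\bar\nu(x)>0\}$. Since $\bar\nu$ is convex, $\pi$ is decreasing and strictly positive on $(0,b)$. Put $p=1/\pi$ and $M=\bar\nu p$ on this interval.

Let $J$ be the set of points of $(0,b)$ at which $N$ and all the functions $W'$ in the sequence are differentiable. It omits only countably many points, and $\gamma^2W''\to-\pi$ on $J$ by convexity. Hence, for $a\in J$,
$$\ell(a)\to\frac{\bar\nu(a)}{N(a)},\qquad \ell'(a)\to-\frac{q\pi(a)}{N(a)^2},$$
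$$\frac{Z(a)-1}{Z'(a)}\to a,\qquad \frac1{Z'(a)}-\frac1{Z'(1)}\to-\frac1q\int_1^aN(y)\,dy.$$
By (7) and Lemma 6(iii),
$$V(h(a))-\frac1{Z'(1)}\to u(a):=a-\frac1q\int_1^aN(y)\,dy-\frac{N(a)M(a)}q,$$
$$V(h(a))-h(a)\to t(a):=a+N(a)p(a).$$
The functions $u$ and $t$ are right continuous and locally of bounded variation on $(0,b)$. As $N$ is continuous and $dN=-\pi\,da$, the product rule gives
$$du=-\frac Nq\,dM,\qquad dt=N\,dp. \tag{10}$$

*Proof of* (i). The function $h$ is strictly decreasing on $J$ and $V$ is increasing, so $u$ is decreasing. By (10), $M$ is increasing. Hence $(\log\bar\nu)'_+=-1/M$ is increasing on $(0,b)$. A convex function cannot tend to $-\infty$ at a finite endpoint, so $b=\infty$ and $\bar\nu$ is log-convex.

*Proof of* (ii). For each $\gamma$ in the sequence, (7) gives $V(h(a))\le Z(a)/Z'(a)$. This bound stays finite as $a\to\infty$, while $h(a)\to-\infty$. A convex function which is bounded above along a sequence tending to $-\infty$ is increasing. So (i) applies: $b=\infty$, $u$ is decreasing, and $t=a+qp+M$ is strictly increasing.

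For $a_1<a_2$ in $J$, put $U=u(a_1)-u(a_2)\ge0$ and $K=t(a_2)-t(a_1)>0$. The slope of the chord of $V$ over $[h(a_2),h(a_1)]$ converges to $U/(U+K)$. By convexity, $U/K$ does not increase when $(a_1,a_2]$ is replaced by an adjacent interval to its right.

Along refining partitions with endpoints in $J$, these ratios therefore form decreasing, locally uniformly bounded step functions. By Helly's selection theorem, $-du$ has a decreasing density with respect to $dt$. Write it as $\kappa/q$, with $\kappa\ge0$. Then (10) gives $dM=\kappa\,dp$. Since also $dM=\bar\nu\,dp-da$, we find that
$$m\,dp=da,\qquad\text{where }m=\bar\nu-\kappa. \tag{11}$$

We claim that $m$ is locally bounded away from $0$. By (11), $m>0$ almost everywhere and $1/m$ is locally integrable. As $\kappa$ is decreasing,
$$m(a)\le m(y-)+\pi(a)(y-a)\qquad\text{for }a<y.$$
Local integrability of $1/m$ thus forces $m(y-)>0$ for every $y>0$. The claim follows, because $m(y-)\le m(y)\le m(y+)$.

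Hence $dp=da/m$, and $p$ is locally Lipschitz. Moreover,
$$d(mp)=m\,dp+p\,dm=da-p\pi\,da-p\,d\kappa=-p\,d\kappa\ge0.$$
So $\log\pi$ is locally Lipschitz, and its derivative agrees almost everywhere with the increasing function $-1/(mp)$. Thus $\pi$ is log-convex. ∎

## Appendix A

Both proofs use the identity
$$\Big(\frac{\psi(\theta)}\theta\Big)'=\frac{\sigma^2}2+\int_0^\infty xe^{-\theta x}\bar\nu(x)\,dx,\qquad\theta>0, \tag{12}$$
which follows from Fubini's theorem. They also use the extended continuity theorem for Laplace transforms, by which convergence of the transforms of measures on a half-line implies vague convergence. The measure $W(dx)$ on $[0,\infty)$, including its atom $W(0)$ at $0$, has transform $\theta/(\psi(\theta)-q)$.

*Proof of Lemma 4.* Define
$$\bar\nu_k(x)=\bar\nu^{[k]}(x)+\tfrac12\sigma^2k^2e^{-kx}+\frac1k\sum_{j=1}^ne^{-jx},\qquad c_k=\frac q\Phi+\int_0^\infty e^{-\Phi x}\bar\nu_k(x)\,dx.$$
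Let $X_k$ be the Cramér–Lundberg process with tail $\bar\nu_k$ and premium rate $c_k$, so that $\psi_k(\Phi)=q$.

The $n\times n$ Hankel matrices of derivatives of the first two terms of $\bar\nu_k$ are positive semidefinite on $[0,\infty)$, by Lemma 1(ii). That of the third term is positive definite. So $H_j[\bar\nu_k]>0$ for $j\le n$. If $\nu$ has a density $\pi\in\mathcal E_n$, then $\bar\nu=\int_0^\infty\pi(\cdot+y)\,dy\in\mathcal E_n$, and the same argument applies to $\pi_k=-\bar\nu_k'$.

We have $\bar\nu^{[k]}\le\bar\nu$ and $\bar\nu^{[k]}\to\bar\nu$. So (12) gives $(\psi_k/\theta)'\to(\psi/\theta)'$, boundedly on compact subsets of $(0,\infty)$. Since $\psi_k(\Phi)=\psi(\Phi)$, it follows that $\psi_k\to\psi$. Hence $W_k\to W$ and $Z_k\to Z$ on $(0,\infty)$. The functions $\log W_k$ are concave and their limit is differentiable, so their derivatives converge. This proves (a), and gives $r_k\to r$ and $\ell_k\to\ell$ on $(0,\infty)$.

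The last two limits also hold at $0$. If $X$ is a Cramér–Lundberg process, this is because $c_k\to c$ and $\bar\nu_k(0)\to\lambda$. Otherwise $r(0)=0$ and $\ell(0)=1$, and we use $0\le r_k(0)\le r_k(\varepsilon)$ and $\ell_k(\varepsilon)\le\ell_k(0)\le1$. Monotone functions which converge pointwise to a continuous limit converge locally uniformly, so (b) follows. ∎

*Proof of Lemma 5.* Write $(\psi(\theta)-q)/\theta=\gamma+\chi(\theta)$, where $\chi$ does not depend on $\gamma$. The measure $\gamma W(dx)$ has transform $\gamma/(\gamma+\chi(\theta))$, which tends to $1$. This gives the first two limits. By (12), the measure $\gamma^2xW'(x)\,dx$ has transform
$$\frac{\gamma^2\chi'(\theta)}{(\gamma+\chi(\theta))^2}\longrightarrow\chi'(\theta)=\frac{\sigma^2}2+\int_0^\infty xe^{-\theta x}N(x)\,dx.$$
Restricting to $(0,\infty)$ and dividing by $x$ gives the third. ∎
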